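\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of the Functional-Decode-Forward Rates for the Discrete Memoryless Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the functional-decode-forward theorem of Ong, Kellett, and Johnson for discrete memoryless two-way relay channels in which the users have no direct link and their input alphabet is a finite field. The proof transmits first and chooses the linear code afterwards. Uncoded inputs leave each of the three nodes with a sparse list of candidates for their sum. One random subspace removes the false candidates from all three lists, and its cosets through the two inputs become the codebooks. The tools are averaging, the union bound, and the weak law of large numbers. With one more counting step, the argument also gives the known compute-forward rates for independent non-uniform inputs.
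\end{abstract}

\section{Introduction}\label{sec:introduction}

We give a new proof of the main theorem of Ong, Kellett, and Johnson~\cite[Theorem 1]{okj} on the discrete memoryless two-way relay channel (TWRC). Two users, nodes 1 and 2, have no direct link and communicate through a relay, node 3. Node $j$ sends $X_j$ and receives $Y_j$. Suppose that $X_1$ and $X_2$ are independent and uniform on a finite field, and put $U=X_1+X_2$. The theorem says that both users can send at any rate up to
\begin{equation*}
I^\star=\min\{I(U;Y_3),\,I(X_3;Y_1),\,I(X_3;Y_2)\}.
\end{equation*}
The strategy is \emph{functional-decode-forward with linear codes} (FDF-L): the relay recovers only the sum of the two codewords and passes it on, and each user subtracts its own codeword.

The noiseless binary adder TWRC, with $Y_3=X_1+X_2$ and $Y_1=Y_2=X_3$, suggests our approach. There the users need no code, since they can send arbitrary words and all three nodes learn the sum. We run such an uncoded transmission on the noisy channel too, for $n$ channel uses and with a random map at the relay. Two observations then prove the theorem.
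\begin{itemize}
\item Each node can narrow the sum down to a list holding, on average, at most about a fraction $2^{-nI^\star}$ of all words.
\item A random subspace of rate below $I^\star$, drawn \emph{after} the transmission, is unlikely to contain the difference between the true sum and any other listed word.
\end{itemize}
Hence a node that knows the cosets of the two transmitted words can find their sum. We fix the best pair of cosets and use them as the codebooks.

The earlier proofs we know of begin with a random generator matrix and random dithers, establish independence properties of the resulting codewords, and then prove or quote a coding theorem for that ensemble. This is the pattern in~\cite{okj}, and in related uplink results for particular channel families~\cite{ng,hn} and for non-uniform inputs~\cite{pp,lim}. The downlink then needs a coding theorem of its own. In our order, the linear code is independent of all signals by construction, and one estimate serves all three nodes.

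The individual ideas are classical. The lists come from Shannon's threshold decoder~\cite{shannon}, and averaging over subspaces is standard~\cite{loeliger}. Recovering a sum from the cosets of its terms is due to K\"orner and Marton~\cite{km}. Fixing a bin to obtain a channel code is the duality between Slepian--Wolf coding and channel coding~\cite{chj}, developed for networks by Yassaee, Aref, and Gohari~\cite{yag}. Tuncel~\cite{tuncel} used a random map from source words to broadcast codewords. Our contribution is to combine these ideas into a proof that relies on none of those results.

We first prove the theorem of~\cite{okj}. We then show that the same argument handles independent non-uniform inputs, and finally compare it with the existing proofs.

\section{Channel Model}\label{sec:model}

All alphabets are finite, and the channel is memoryless with law $p^*(y_3|x_1,x_2)\,p^*(y_1,y_2|x_3)$. The two factors are the \emph{uplink} and the \emph{downlink}. Node $j$ has input alphabet $\cX_j$. Throughout, $i\in\{1,2\}$ and $j\in\{1,2,3\}$, and logarithms are to base 2.

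In a code of length $N$, the messages $W_1,W_2$ are independent and uniform. The word sent by user $i$ depends only on $W_i$, and each relay input depends only on the relay's earlier received symbols. Each user estimates the other's message from its own message and its $N$ received symbols. An error occurs if either estimate is wrong. A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some code with $\lceil 2^{N(R_i-\epsilon)}\rceil$ messages for user $i$ has error probability at most $\epsilon$.

\begin{remark}
The slack in the rate is the usual convention that makes rate regions closed. It is implicit in~\cite{okj}, whose proof assumes strict inequalities, and it cannot be dropped. On the noiseless binary adder TWRC we can have $I^\star=1$, but the relay's first input carries no information, so $2^N$ messages force an error probability of at least $1/2$.
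\end{remark}

A \emph{two-phase code} uses the uplink $n$ times and then the downlink $n$ times. It suffices to find, for each $\epsilon>0$ and all large $n$, two-phase codes with at least $2^{n(R_i-\epsilon/2)}$ messages for user $i$ and error probability $e_n\to0$. This is the usual block pipelining~\cite{ceg}. Put $n=\lfloor N/(B+1)\rfloor$ and run $B$ copies of the code, the downlink phase of each during the uplink phase of the next. For a large fixed $B$ and all large $N$, the rates exceed $R_i-\epsilon$ and the error probability is at most $Be_n\le\epsilon$. Surplus messages can be discarded, because restricting the users to independent, uniformly chosen message subsets of the required sizes preserves the error probability on average.

\section{Lists and Linear Codes}\label{sec:lemmas}

We need two elementary facts. Bold letters denote words of length $n$, and $p(\bs z)$, $p(\bs z,\bs y)$, etc.\ denote products of the single-letter probabilities.

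\begin{lemma}\label{lemma:list}
Let $(\bs Z,\bs Y)$ consist of $n$ independent copies of a pair $(Z,Y)$ on finite alphabets. Fix $\gamma<I(Z;Y)$ and put
\begin{equation*}
\cL(\bs y)=\{\bs z: p(\bs z,\bs y)>2^{n\gamma}p(\bs z)p(\bs y)\}.
\end{equation*}
Then $\sum_{\bs z\in\cL(\bs y)}p(\bs z)\le2^{-n\gamma}$ for every $\bs y$, and $\Pr\{\bs Z\notin\cL(\bs Y)\}\to0$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
If $p(\bs y)=0$, the list is empty. Otherwise, sum $p(\bs z)<2^{-n\gamma}p(\bs z|\bs y)$ over the list. By the weak law of large numbers, $\frac1n\log\frac{p(\bs Z,\bs Y)}{p(\bs Z)p(\bs Y)}\to I(Z;Y)>\gamma$ in probability, which gives the second claim.
\end{IEEEproof}

Let $\cF$ be a field with $q$ elements.

\begin{lemma}\label{lemma:subspace}
Let $\cC$ be uniformly distributed over the $k$-dimensional subspaces of $\cF^n$, where $0\le k\le n$. Let $\cD$ be a random set of nonzero vectors of $\cF^n$, independent of $\cC$. Then
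\begin{equation*}
\Pr\{\cC\cap\cD\ne\emptyset\}\le q^{k-n}\,\mathbb E|\cD|.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Any nonzero vector can be moved to any other by an invertible linear map, so all are equally likely to lie in $\cC$. Each therefore does so with probability $(q^k-1)/(q^n-1)\le q^{k-n}$. Condition on $\cD$ and apply the union bound.
\end{IEEEproof}

\section{Two Achievable Rate Regions}\label{sec:regions}

\subsection{Functional-Decode-Forward with Linear Codes}

\begin{theorem}[Ong, Kellett, and Johnson~\cite{okj}]\label{theorem:main}
Suppose that $|\cX_1|=|\cX_2|=q$, and identify each of these alphabets with $\cF$ in any way. Let
\begin{equation}
p(u,y_3)=\frac1{q^2}\sum_{x_1+x_2=u}p^*(y_3|x_1,x_2),\label{eq:uy}
\end{equation}
and let $p(x_3,y_1,y_2)=p(x_3)p^*(y_1,y_2|x_3)$ for any $p(x_3)$. Then every pair of nonnegative rates with
\begin{equation*}
R_1,R_2\le I^\star=\min\{I(U;Y_3),I(X_3;Y_1),I(X_3;Y_2)\}
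\end{equation*}
is achievable.
\end{theorem}

\subsubsection{An Uncoded Experiment}
Draw the following independently: two uniform words $\bs X_1,\bs X_2\in\cF^n$ and, for each $\bs u\in\cF^n$, a word $\phi(\bs u)\in\cX_3^n$ with law $p(\bs x_3)$. Put $\bs U=\bs X_1+\bs X_2$. Send $(\bs X_1,\bs X_2)$ through the uplink and $\phi(\bs U)$ through the downlink, obtaining $\bs Y_3$ and $(\bs Y_1,\bs Y_2)$.

The input letters are i.i.d.\ and the channel is memoryless. Hence the letters of $(\bs U,\bs Y_3)$ are i.i.d.\ with law~\eqref{eq:uy}, and those of $(\phi(\bs U),\bs Y_i)$ are i.i.d.\ with law $p(x_3,y_i)$.

\subsubsection{Proof of Theorem~\ref{theorem:main}}
The case $I^\star=0$ is trivial, so fix any $0<R<\gamma<I^\star$. Let $\cL_3$ and $\cL_i$ be the lists of Lemma~\ref{lemma:list} for $(U,Y_3)$ and $(X_3,Y_i)$. The nodes' candidates for $\bs U$ are
\begin{equation*}
\cS_3=\cL_3(\bs Y_3),\qquad \cS_i=\{\bs u:\phi(\bs u)\in\cL_i(\bs Y_i)\}.
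\end{equation*}
By Lemma~\ref{lemma:list}, $\Pr\{\bs U\notin\cS_j\}\to0$ for each $j$.

\smallskip
\noindent{\bf Few false candidates:}\\
\indent On the uplink, $p(\bs u)=q^{-n}$, so Lemma~\ref{lemma:list} gives $|\cS_3|\le q^n2^{-n\gamma}$. On the downlink, given $\bs X_1,\bs X_2,\bs Y_i$, each unused word $\phi(\bs u)$, $\bs u\ne\bs U$, still has law $p(\bs x_3)$. So the same lemma gives
\begin{equation}
\Pr\{\bs u\in\cS_i\mid\bs X_1,\bs X_2\}\le2^{-n\gamma}\quad\text{for }\bs u\ne\bs U.\label{eq:false}
\end{equation}
Thus the set $\cD=\{\bs d\ne\bs0:\bs U+\bs d\in\cS_1\cup\cS_2\cup\cS_3\}$ satisfies $\mathbb E|\cD|\le3q^n2^{-n\gamma}$.

\smallskip
\noindent{\bf One subspace removes them:}\\
\indent Put $k=\lceil nR/\log q\rceil$, which is at most $n$ because $R<I(U;Y_3)\le\log q$. Draw a uniform $k$-dimensional subspace $\cC$, independently of the experiment. By Lemma~\ref{lemma:subspace},
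\begin{equation}
\Pr\{\cC\cap\cD\ne\emptyset\}\le3q^k2^{-n\gamma}\le3q\,2^{-n(\gamma-R)}\to0.\label{eq:sieve}
\end{equation}
So, except with a probability $e_n\to0$,
\begin{equation}
\cS_j\cap(\bs U+\cC)=\{\bs U\}\quad\text{for }j=1,2,3.\label{eq:good}
\end{equation}

\smallskip
\noindent{\bf Its cosets are the codebooks:}\\
\indent Put $\cA_i=\bs X_i+\cC$, so that $\cA_1+\cA_2=\bs U+\cC$. Fix a value of $(\phi,\cC,\cA_1,\cA_2)$ given which \eqref{eq:good} fails with probability at most $e_n$. Given this value, $(\bs X_1,\bs X_2)$ is uniform on $\cA_1\times\cA_2$. The channel laws are unchanged, since the conditioning involves only $\bs X_1,\bs X_2,\phi,\cC$.

Let the messages of user $i$ be the $q^k\ge2^{nR}$ words of $\cA_i$, sent as they are. Node $j$ takes $\hat{\bs U}_j$ to be the unique word of $\cS_j\cap(\cA_1+\cA_2)$, or a fixed word of $\cA_1+\cA_2$ if there is no unique one. The relay sends $\phi(\hat{\bs U}_3)$, and user $i$ outputs $\hat{\bs U}_i-\bs X_i$.

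Whenever $\hat{\bs U}_3=\bs U$, this two-phase code runs exactly as the conditioned experiment does. Under \eqref{eq:good}, all three estimates equal $\bs U$, and each user outputs the other's message. The error probability is therefore at most $e_n$. Since $R<I^\star$ was arbitrary, the theorem follows. \hfill$\blacksquare$

\subsection{Functional-Decode-Forward with Non-Uniform Inputs}

The proof of Theorem~\ref{theorem:main} is complete, and this subsection is a by-product. Because the inputs are drawn before the code, we are free to change their law. The uplink constraints below are due to Padakandla and Pradhan~\cite{pp} for equal rates, and to Lim \emph{et al.}~\cite{lim} in general. The downlink constraints are those of Oechtering \emph{et al.}~\cite{osbb}.

\begin{theorem}\label{theorem:nonuniform}
Identify $\cX_1$ and $\cX_2$ with subsets of a finite field $\cF$, and put $U=X_1+X_2$. For any laws $p(x_1)p(x_2)p^*(y_3|x_1,x_2)$ and $p(x_3)p^*(y_1,y_2|x_3)$, every pair of nonnegative rates with
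\begin{align*}
R_1&\le\min\{H(X_1)-H(U|Y_3),\,I(X_3;Y_2)\},\\
R_2&\le\min\{H(X_2)-H(U|Y_3),\,I(X_3;Y_1)\}
\end{align*}
is achievable.
\end{theorem}

\begin{IEEEproof}
Write $h=H(U|Y_3)$. We may assume that some $R_i>0$, so that $h<\log q$. Fix $\delta>0$ with $h+2\delta<\log q$, and put
\begin{equation*}
M_i=\lceil2^{n(R_i-4\delta)}\rceil,\qquad k=n-\lceil n(h+2\delta)/\log q\rceil.
\end{equation*}
Run the experiment with $\bs X_i$ drawn from $p(\bs x_i)$, and independently draw a uniform $k$-dimensional subspace $\cC$.

\smallskip
\noindent{\bf Codebooks:}\\
\indent Classify the words of $\cX_i^n$ by their coset of $\cC$ and their type, that is, the number of occurrences of each letter. There are at most $(n+1)^qq^{n-k}$ classes. By a fixed rule, cut each class into cells of size $M_i$ and at most one smaller cell. Let $\cA_i$ be the cell containing $\bs X_i$. The smaller cells together hold at most
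\begin{equation*}
(M_i-1)(n+1)^qq^{n-k}\le q(n+1)^q2^{n(H(X_i)-2\delta)}
\end{equation*}
words. Since $\bs X_i$ is independent of $\cC$,
\begin{align*}
\Pr\{|\cA_i|<M_i\}&\le\Pr\{p(\bs X_i)>2^{-n(H(X_i)-\delta)}\}\\
&\quad+q(n+1)^q2^{-n\delta},
\end{align*}
which tends to zero by the weak law.

\smallskip
\noindent{\bf Uplink:}\\
\indent Now let $\cS_3=\{\bs u:p(\bs u|\bs Y_3)\ge2^{-n(h+\delta)}\}$. This list has at most $2^{n(h+\delta)}$ words and, by the weak law, contains $\bs U$ with probability tending to one. The relay searches $\cA_1+\cA_2\subseteq\bs U+\cC$ for a word of $\cS_3$. By Lemma~\ref{lemma:subspace}, applied to $\{\bs d\ne\bs0:\bs U+\bs d\in\cS_3\}$, it finds a false one with probability at most $q^{k-n}2^{n(h+\delta)}\le2^{-n\delta}$.

\smallskip
\noindent{\bf Downlink:}\\
\indent Define $\cS_i$ as before, with $\gamma_i=I(X_3;Y_i)-\delta$ in place of $\gamma$. It contains $\bs U$ with probability tending to one. User 1 searches only $\bs X_1+\cA_2$, a set determined by $\bs X_1,\bs X_2,\cC$. As $\cC$ is independent of the experiment, \eqref{eq:false} also holds given $\cC$. So user 1 finds a false word of $\cS_1$ with probability at most $(M_2-1)2^{-n\gamma_1}\le2^{-3n\delta}$. User 2 searches $\cA_1+\bs X_2$, with the same bound.

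\smallskip
Thus, except with a probability $e_n\to0$, both cells have full size and all three searches return exactly $\bs U$. Fix a value of $(\phi,\cC,\cA_1,\cA_2)$ with conditional failure probability at most $e_n$. Once $e_n<1$, this value has $|\cA_i|=M_i$. Words of the same type are equally likely, so $(\bs X_1,\bs X_2)$ is conditionally uniform on $\cA_1\times\cA_2$. As before, the cells and searches define a two-phase code with error probability at most $e_n$. Finally, $\delta$ can be taken arbitrarily small.
\end{IEEEproof}

\section{Comparison of Proofs}\label{sec:comparison}

\subsection{Existing Proofs}

\subsubsection{Strong Typicality}
The proof in~\cite{okj} rests on three lemmas about dithered linear codes: each codeword is uniform, the codewords of distinct messages are independent, and the two users' codewords are independent. It then applies the strong asymptotic equipartition property, the Markov lemma, and the joint typicality bound for independent sequences. For the downlink it quotes a broadcast coding theorem.

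\subsubsection{A Virtual Point-to-Point Channel}
The shortest earlier route we know of regards $U\to Y_3$ as a channel in its own right. Versions for particular channel families appear in~\cite{ng,hn,ull}. For a general uplink, one checks that averaging over the dithers makes this channel memoryless, and that the sum code has uniform, pairwise independent codewords, with each false codeword independent of the output. One then applies the coding theorem for random coset codes~\cite[Sec.~6.2]{gallager}, and a common-message coding theorem for the downlink. This avoids the Markov lemma, but a complete proof must still include the ensemble calculations and the random coding arguments behind both theorems.

\subsubsection{Nested Linear Codes}
For non-uniform inputs, the encoders in~\cite{pp,lim} search a coset for a typical word. The transmitted words then depend on the shared code, and the analysis needs a covering step and a Markov lemma for nested linear codes. These papers also prove further results, which we do not reprove.

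\subsection{The Present Proof}

The codes in our proof of Theorem~\ref{theorem:main} are of the same kind as those in~\cite{okj}, namely two cosets of one linear code. The saving comes from the order of the argument.
\begin{itemize}
\item The channel is analyzed before any linear code exists. The signals are i.i.d.\ by definition, so there is no virtual channel to justify and no Markov lemma to apply.
\item The messages are the codewords themselves. There is no generator matrix, and no joint law of linear codewords is computed. The only property of the random subspace that we use is the symmetry in Lemma~\ref{lemma:subspace}.
\item All three nodes look for the same word in the same coset. The single estimate~\eqref{eq:sieve} takes the place of separate uplink and downlink coding theorems.
\end{itemize}
In Theorem~\ref{theorem:nonuniform} the inputs remain independent of each other and of the subspace. Counting the words in undersized cells then replaces both the covering step and the Markov lemma of~\cite{pp,lim}.

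\section{Conclusion}\label{sec:conclusion}

We have proved the FDF-L theorem of~\cite{okj}, for every finite field and every discrete memoryless uplink and downlink covered there, from the weak law of large numbers and an average over subspaces. Choosing the linear code after the transmission removes the analysis of the dithered ensemble, and it lets the same argument reach independent non-uniform inputs.

Like the earlier proofs, this one shows that good codes exist without providing efficient decoders. It also leaves open the capacity region of the general TWRC.

\begin{thebibliography}{15}

\bibitem{okj}
L.~Ong, C.~M. Kellett, and S.~J. Johnson, ``Functional-decode-forward for the general discrete memoryless two-way relay channel,'' arXiv:1111.3396, 2011.

\bibitem{ng}
B.~Nazer and M.~Gastpar, ``Reliable physical layer network coding,'' arXiv:1102.5724, 2011.

\bibitem{hn}
B.~Hern and K.~Narayanan, ``Multilevel coding schemes for compute-and-forward with flexible decoding,'' arXiv:1112.2690, 2011.

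\bibitem{pp}
A.~Padakandla and S.~S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684, 2013.

\bibitem{lim}
S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.

\bibitem{shannon}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, pp. 6--25, 1957.

\bibitem{loeliger}
H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, pp. 1767--1773, 1997.

\bibitem{km}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp. 219--221, 1979.

\bibitem{chj}
J.~Chen, D.-k. He, and A.~Jagmohan, ``Slepian--Wolf code design via source-channel correspondence,'' arXiv:cs/0607021, 2006.

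\bibitem{yag}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp. 6760--6786, 2014.

\bibitem{tuncel}
E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1469--1482, 2006.

\bibitem{ceg}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp. 572--584, 1979.

\bibitem{osbb}
T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp. 454--458, 2008.

\bibitem{ull}
S.~Salamat~Ullah, G.~Liva, and S.~C. Liew, ``Physical-layer network coding: A random coding error exponent perspective,'' arXiv:1702.01311, 2017.

\bibitem{gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

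\end{thebibliography}

\end{document}
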